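# A Short Proof of a Corrected Consistency Theorem for 3-D Image Denoising by Local Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukherjee and Qiu (2011) proposed a three-dimensional (3-D) denoising procedure that detects edge pixels, fits a plane, a wedge or a cone to them locally, and smooths on one side of the fitted surface. Their main theorem asserts almost sure errors of order $h^2$ away from edges and $h$ near them, where $h$ is the smoothing bandwidth. We show that neither assertion holds as printed, and give a short, self-contained proof of a corrected theorem. It assumes piecewise Lipschitz gradients, piecewise $C^2$ edge surfaces and a larger detection threshold, and it discards very narrow fitted wedges and cones. Away from singular points, the rate $h^2$ then holds uniformly at distance more than $h$ from the edges and the image border. The rate $h$, relative to one of the two one-sided intensities, holds uniformly along smooth edges, and at each ridge point or cone vertex that is not too narrow. Probability enters the proof only once, through Bernstein's inequality.

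*Key Words:* Almost sure convergence, Bayesian information criterion, cones, edge detection, jump regression, local linear smoothing.

## 1 Introduction

Volume images, such as magnetic resonance scans, are usually denoised before they are analyzed. Local averaging removes noise, but it also blurs the boundaries between objects. A natural remedy is to estimate the boundary first and then average on one side of it. This complicates the theory, because the averaging window depends on the noise being averaged.

For 2-D images, Qiu and Yandell (1997) detected jumps by comparing neighboring gradient estimates, and Qiu (1998) smoothed on one side of a locally fitted line. Qiu and Mukherjee (2010) refined this approach to preserve angles. Mukherjee and Qiu (2011), cited below as MQ, developed the 3-D procedure studied here; see also Qiu and Mukherjee (2012). Consistency results for different procedures include those of Hillebrand and Müller (2007) on corner preservation and Henneuse (2024) on jump sets in any dimension. The only proof of MQ's theorems known to us is in their supplementary file. We did not have access to that file, so we use nothing from it and cannot compare the arguments line by line.

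MQ's main result, their Theorem 3.2, cannot be proved at its printed strength, because it is false. So is their Theorem 3.1 on edge detection. We give counterexamples and prove corrected versions with the same rates, bandwidth conditions and moment condition. Most of our changes answer a counterexample. Three are not shown to be necessary: $C^2$ regularity of the edge surfaces, a further lower bound on the threshold for the results near edges, and a rule discarding very narrow fitted surfaces.

In this paper, three observations keep the proof short. First, once the noise is controlled on a fixed grid of small cubes, it is controlled on all windows at once, so their dependence on the data is harmless. This is the blocking device of Bass and Pyke (1984). Second, the divergence theorem expresses the effect of a jump on the estimated gradient as a positive combination of normals to the edge. The auxiliary kernel used for this is the "shadow" of the mean shift literature (Fukunaga and Hostetler 1975, Cheng 1995). Third, no model selection theory is needed. The selected surface fits nearly as well as the best candidate, and along a smooth edge it does not matter which type is selected.

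Section 2 recalls the procedure, and Section 3 states the corrected theorems. The counterexamples are in Section 4, and Section 5 lists what remains open. Complete proofs follow in the Appendix.

## 2 Methodology

We describe MQ's procedure in three parts. Their edge detection bandwidth $h_n^*$, smoothing bandwidth $h_n$ and threshold $u_n$ are abbreviated to $b$, $h$ and $u$. The closed ball with center $x$ and radius $R$ is $B(x,R)$.

### 2.1 Edge detection

At the pixels $z=(i,j,k)/n$, $1\le i,j,k\le n$, of $\Omega=[0,1]^3$, we observe
$$\xi_z=f(z)+\varepsilon_z,$$
where $\varepsilon_z=\varepsilon_{ijk}$ comes from one i.i.d. array with mean $0$ and variance $\sigma^2>0$. The cube is partitioned into finitely many regions $\Lambda_l$. The edge set $D$ is the union of their boundaries relative to $\Omega$.

The local linear kernel (LLK) fit at $x$, on a window $W\subset B(x,R)$, is the least squares affine fit to the data in $W$ with weights $K((z-x)/R)$. For a pixel $y$, let $\widehat\beta(y)$ be the slope of the fit on $B(y,b)$. Let $\widehat\beta^*(y)$ be its unit direction, chosen arbitrarily if the slope vanishes. Take two pixels $y_\pm=y\pm2b\widehat\beta^*(y)+O(1/n)$ whose windows do not overlap that of $y$. The pixel $y$ is *detected* if
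$$\delta(y)=\min_\pm|\widehat\beta(y)-\widehat\beta(y_\pm)|>u .$$
Pixels within $4b$ of $\partial\Omega$ are not tested. The set of detected pixels is $\widehat D_n$.

With $v=(z-y)/b$ and sums over the pixels $z$, the threshold is
$$u=\widehat\sigma\,\frac{\{\chi^2_{3,\alpha_n}\sum v_1^2K(v)^2\}^{1/2}}{b\sum v_1^2K(v)}\asymp\frac{\sqrt{\log(1/\alpha_n)}}{n^{3/2}b^{5/2}}.\tag{1}$$
Here $\chi^2_{3,\alpha_n}$ is the upper $\alpha_n$ quantile, and $\widehat\sigma$ is a single estimate for the whole image, with $\widehat\sigma\to\sigma$ a.s.

### 2.2 Local approximation of the edge surface

A *template* is a closed half-space, a convex wedge bounded by two half-planes, or a solid circular cone. The half-angle of a wedge is half its opening angle.

Suppose $O(x)=B(x,h)\cap\Omega$ contains $m$ detected pixels. Let $\bar y$, $\bar\beta$ and $G$ be the averages of $y$, $\widehat\beta^*(y)$ and $\widehat\beta^*(y)\widehat\beta^*(y)^T$ over them. Three templates are fitted.

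**Plane.** It passes through $\bar y$ and is normal to the leading eigenvector of $G$.

**Wedge.** Split the $m$ pixels by the plane through $\bar y$ parallel to $\bar\beta$ and to the eigenvector for the least eigenvalue of $G$. For each group, take the plane through its centroid normal to its mean direction $\widehat\beta^*$. Of the four wedges so formed, keep the one containing $\bar y$.

**Cone.** The axis direction $\widehat a$ is the unit vector minimizing the sample variance of $\widehat a\cdot\widehat\beta^*(y)$. The half-angle $\widehat\theta$ is the absolute difference between $\pi/2$ and the mean angle from $\widehat a$ to $\widehat\beta^*(y)$. For a larger bandwidth $\widetilde h$, the plane $\widetilde P$ through $\bar y$ normal to $\widehat a$ splits the detected pixels of $B(x,\widetilde h)$ into two groups. The axis passes through the group centroid nearer to $\widetilde P$. The position of the vertex on the axis, and the direction in which the cone opens, minimize $RSS$, the sum of squared distances from the $m$ pixels to the surface.

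We have made two details of the cone precise. MQ normalize $\widehat a$ by its first coordinate, which excludes some axes. They also give a closed formula for the vertex, but as printed it divides by a sum that is identically zero, so we use their least squares definition.

We add one rule. Fix any $\theta_0\in(0,\pi/2)$, however small. *A fitted wedge or cone is discarded if it is undefined or has half-angle below $\theta_0$.* This guarantees that the one-sided window below has enough pixels for an LLK fit.

Among the remaining candidates, the Bayesian information criterion selects the minimizer of $m\log(RSS/m)+q\log m$, with $q=3,6,7$ for the plane, wedge and cone. Since $m^{4/m}<5$,
$$RSS(\text{selected})\le5\,RSS(\text{any remaining candidate}).\tag{2}$$
This is the only property of the criterion that we use.

### 2.3 The denoising procedure

Fix $c>0$ and put $\breve O(x)=B(x,ch)\cap\Omega$. The estimate $\widehat f(x)$ is the value at $x$ of the LLK fit on the following window.

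- If $m\ge(nh)^2/4$, use the *one-sided* window $O_1(x)$, the part of $O(x)$ on the same side of the selected surface as $x$.
- Otherwise use a *conventional* window. This is $\breve O(x)$ if it contains fewer than $(nch)^2/4$ detected pixels, and $O(x)$ if not.

## 3 Some Statistical Properties

MQ call a point of $D$ singular if more than two regions meet there, a one-sided tangent is missing, the jump is zero, or the surface there is neither smooth, nor a ridge or valley, nor the tip of a circular cone. We also count $D\cap\partial\Omega$ as singular. Let $S$ be the singular set, and let $J_\epsilon$ and $S_\epsilon$ be the closed $\epsilon$-neighborhoods of $D$ and $S$ in $\Omega$. Put $\Omega_\epsilon=[\epsilon,1-\epsilon]^3$.

The following conditions are MQ's, with those on $\alpha_n$ rewritten by means of (1).

**(C0)** $E\varepsilon_{111}^4<\infty$, and $K$ is an isotropic Lipschitz density on $\mathbb R^3$ vanishing outside the unit ball. Also,
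$$b\to0,\quad \log^2n=O(n^3b^6),\quad \alpha_n\to0,\quad b=o(u),\quad ub\to0,$$
$$h\to0,\quad b=o(h^3),\quad \widetilde h\to0,\quad h=o(\widetilde h).$$

The next conditions are stronger than theirs.

**(C1)** $f$ is bounded, and on each $\Lambda_l\setminus D$ it agrees with a function $f_l$ whose gradient is Lipschitz on $\mathbb R^3$.

**(C2)** Each nonsingular $p\in D$ has a chart. This is a $C^2$ diffeomorphism $\Phi$ from a ball $U$ about $0$ onto a neighborhood of $p$, with $\Phi(0)=p$, $\Phi'(0)=I$ and $D\cap\Phi(U)=\Phi(U\cap\partial T)$. Here $T$ is a template whose boundary plane, ridge line or vertex contains $0$.

**(C3)** $\log(1/\alpha_n)/\log n\to\infty$.

**(C4)** $\liminf uh>0$.

MQ's illustrative choice $b=n^{-1/4}$, $\alpha_n=e^{-n^2}$ gives $u\asymp b^{-1/2}$. It satisfies (C3) and (C4) for every $h$ allowed by (C0).

Let $\Gamma$ be the set of nonsingular points whose template is a wedge or cone rather than a half-space, and let $\Gamma_\epsilon$ be its $\epsilon$-neighborhood. Near a nonsingular point, $f_+>f_-$ denote the functions $f_l$ belonging to the two sides of $D$.

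**Theorem 3.1.** Under (C0)–(C3), almost surely, for every $\epsilon>0$,
$$\sup_{y\in\widehat D_n}\operatorname{dist}(y,D)=O(b),\qquad\sup_{p\in D\setminus S_\epsilon}\operatorname{dist}(p,\widehat D_n)=O(b).$$

**Theorem 3.2.** Under (C0)–(C3), the estimator of Section 2 almost surely has the following properties, for every $\epsilon>0$.

(a) $\widehat f-f=O(h^2)$ uniformly on $\Omega_h\setminus(J_h\cup S_\epsilon)$, and also uniformly on $\Omega_h\setminus J_{\max(1,c)h}$.

(b) If (C4) holds, then uniformly for $x\in J_h\setminus(S_\epsilon\cup\Gamma_\epsilon)$,
$$\min_\pm|\widehat f(x)-f_\pm(x)|=O(h).\tag{3}$$
Moreover, there is a constant $C$ such that $\widehat f(x)-f(x)=O(h)$ uniformly over those $x$ with $\operatorname{dist}(x,D)\ge Ch^2$.

(c) If (C4) holds, then (3) holds at each fixed $x\in\Gamma$ whose template has half-angle greater than $\theta_0$.

For comparison, MQ assume (C0) and piecewise continuous first derivatives. They assert the rate $h^2$ on all of $\Omega_h\setminus J_h$, and $\widehat f(x)=f(x)+O(h)$ pointwise on $J_h\setminus S_\epsilon$.

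## 4 Examples

In the following examples the errors are Gaussian, $K$ is the Epanechnikov kernel, $\widehat\sigma=\sigma$, and MQ's hypotheses hold. None depends on the conventions of Section 2.2. Unless stated otherwise, $b=n^{-1/4}$, $h=n^{-1/13}$ and $\alpha_n=e^{-n^2}$. We use two facts proved in the Appendix: the noise contributes $o(1)$ to $\widehat\beta$ and $o(h^2)$ to $\widehat f$.

**Example 1 (one derivative does not give the rate $h^2$).** Let $f(x)=|x_1-1/2|^{3/2}$. Then $\widehat\beta=O(1)$ while $u\to\infty$, so no pixel is detected. At the center of the cube, $f=0$, and by symmetry $\widehat f$ is the kernel average over $\breve O$. The error has exact order $h^{3/2}$.

**Example 2 (values on an edge cannot be estimated).** For irrational $a\in(0,1)$, the images $I(x_1>a)$ and $I(x_1\ge a)$ produce identical data. They differ by $1$ at $(a,1/2,1/2)$, which lies in $J_h\setminus S_\epsilon$ for all $h$ and small $\epsilon$. No estimator is consistent there for both images. This explains the minimum in (3).

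**Example 3 (singular points spoil the uniform bound when $c>1$).** Let $f(x)=(x_2-1/2)I(x_1>1/2)$ and $\log(1/\alpha_n)=n^{9/4}/\log^2n$, so that $ub\asymp1/\log n$. Fix $\gamma\in(1,c)$, and let $x$ be the pixel nearest to $(1/2-\gamma h,\,1/2+h,\,1/2)$. Then $x\in\Omega_h\setminus J_h$.

Near $\breve O(x)$ we have $f=O(h)$, so $\widehat\beta=O(h/b)=o(u)$ and nothing is detected. Hence
$$\widehat f(x)-f(x)=h\int_{v_1>\gamma/c}K(v)\,dv+o(h),$$
which is not $O(h^2)$.

**Example 4 (the printed conditions allow too low a threshold).** Let $f(x)=I(x_1>1/2)$, $b=n^{-9/20}$ and $\alpha_n=1/\log n$. For a pixel $y\in[1/8,1/4]^3$ and large $n$,
$$P(|\widehat\beta(y)|>2u)=P(\chi_3^2>4\chi^2_{3,\alpha_n})\ge\alpha_n^5 .$$
Given $\widehat\beta(y)$, both neighboring slopes have length at most $u$ with probability at least $1-2\alpha_n$. So $y$ is detected with probability at least $\alpha_n^5/2$.

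This small cube contains order $b^{-3}$ independent tests. By the Borel–Cantelli lemma, it almost surely contains a detected pixel for all large $n$, although it is at distance $1/4$ from $D$.

**Example 5 (the form of Theorem 3.1).** MQ intersect both $D$ and $\widehat D_n$ with $\Omega_\epsilon\setminus S_\epsilon$ before taking their Hausdorff distance. Given $\epsilon$, let $f$ be the indicator of a small ball touching a face of $\Omega_\epsilon$ from outside. Then $D\cap\Omega_\epsilon$ is one point. By Lemma 3(i) below, $\widehat D_n\cap\Omega_\epsilon$ extends to a distance of order $\sqrt b$ from it.

## 5 Concluding Remarks

We have proved MQ's two rates in corrected form, for smooth edges, ridges and cone vertices. The uniform rate $h^2$ uses nothing about the accuracy of the fitted surfaces. Their formulas matter only near edges.

We do not know how far (C2), (C4) and the rule involving $\theta_0$ can be weakened. Part (c) is pointwise, like MQ's assertion near edges, and its proof uses the symmetry of a window centered on the ridge or vertex. We make no claim of an $O(h)$ bound uniformly around such points.

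## Appendix: Proofs

Throughout, $n$ is large, and $C$ and $\kappa$ are large and small positive constants whose values may change. By (C0),
$$\frac1{nb}=O(b),\qquad\frac{\log n}{(nb)^3}=O(b^3),\qquad n^{3/2}\log n=O((nb)^3).\tag{4}$$

### A.1 The noise and the smoother

**Lemma 1.** Let $\zeta_{ijk}$ be i.i.d. with mean $0$ and finite fourth moment. For each $n$, take $O(n^3)$ deterministic arrays $(a_z)$, each bounded by $C$ and supported on $O((nb)^3)$ pixels. Almost surely, uniformly over these arrays,
$$\sum_z a_z\zeta_z=O\big(\sqrt{(nb)^3\log n}\big).$$

*Proof.* The fourth moment gives $\sum_jj^2P(\zeta^4>j^3)<\infty$. By Borel–Cantelli, eventually $|\zeta_z|\le n^{3/4}$ at every pixel. Truncation at this level changes the mean of each sum by $O(n^3n^{-9/4})=O(n^{3/4})$, which is within the claimed bound by (4).

Bernstein's inequality states that independent centered variables, bounded by $B$ and with total variance at most $V$, satisfy
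$$P\Big(\Big|\sum X_i\Big|>t\Big)\le2\exp\{-t^2/(2V+2Bt/3)\}.$$
Take $t=A\sqrt{(nb)^3\log n}$ with $A\ge1$. Here $V=O((nb)^3)$ and $B=O(n^{3/4})$, so $Bt=O(A(nb)^3)$ by (4). The probability is therefore at most $2n^{-\kappa A}$. For large $A$, it is summable over all arrays and all $n$. ∎

Partition the pixels by a grid of cubes of side $b$. Apply Lemma 1 to $\varepsilon$ and $|\varepsilon|-E|\varepsilon|$ on each cube $Q$. Uniformly in $Q$,
$$\sum_Q\varepsilon_z=O((nb)^3b^{3/2}),\qquad\sum_Q|\varepsilon_z|=O((nb)^3).\tag{5}$$

By the symmetry of the lattice,
$$\widehat\beta(y)=\frac{\sum vK(v)\xi_z}{b\sum v_1^2K(v)},\qquad v=(z-y)/b.\tag{6}$$
Lemma 1 bounds the noise in (6), uniformly in $y$, by $O(\sqrt{\log n}/(n^{3/2}b^{5/2}))$. This is $o(1)$ by (4), and $o(u)$ by (1) and (C3).

Fix an outcome for which these bounds hold and $\widehat\sigma\to\sigma$. *Everything that follows is deterministic.*

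**Lemma 2.** Let $x\in\Omega_h$, and let $W$ be the window used at $x$, with radius $R\in\{h,ch\}$. The following hold uniformly in $x$.

(i) If $B(x,R-Ah^2)$ misses $D$, where $A$ is fixed, then $\widehat f(x)=f(x)+O(h^2)$.

(ii) If all but $O(n^3h^4)$ pixels of $W$ lie in $\Lambda_l\setminus D$, then $\widehat f(x)=f_l(x)+O(h)$.

*Proof.* The selected template $T$ satisfies $T+Z\subset T$ for some circular cone $Z$ with vertex $0$ and half-angle $\theta_0$. If $x\in T$, then $x+Z\subset T$. Otherwise $x-Z$ misses $T$. Thus a one-sided window contains a sector of $B(x,R)$ with vertex $x$ and fixed opening. So does a conventional window.

By isotropy and Riemann approximation on this sector, the matrix
$$(nR)^{-3}\sum_{z\in W}K(v)\binom1v\binom1v^T,\qquad v=(z-x)/R,$$
has least eigenvalue at least $\kappa$. Hence $\widehat f(x)=\sum_W\pi_z\xi_z$, where $\pi_z=(nR)^{-3}K(v)P(v)$ and $P$ is affine with bounded coefficients.

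Split $\sum_W\pi_z\varepsilon_z$ along the grid of cubes. There are $O((h/b)^3)$ relevant cubes. Only $O((h/b)^2)$ of them meet the selected surface, because it bounds a convex set, and by (5) these contribute $O(b/h)$. On each other cube the weights, extended by zero, vary by $O((nh)^{-3}b/h)$. Replacing them by a constant and using (5) gives
$$\sum_W\pi_z\varepsilon_z=O(b/h+b^{3/2})=o(h^2).$$

Least squares reproduces affine functions, so $\sum_W\pi_zf_l(z)=f_l(x)+O(h^2)$ by (C1). It remains to bound $\sum_W\pi_z(f-f_l)(z)$. In (ii), it has $O(n^3h^4)$ nonzero terms, each $O((nh)^{-3})$. In (i), take $\Lambda_l$ to be the region containing $x$. The nonzero terms then lie in the outer shell of thickness $Ah^2$. There are again $O(n^3h^4)$ of them, and now $K(v)=O(h)$ as well. ∎

### A.2 The detector and the proof of Theorem 3.1

If $\operatorname{dist}(y,D)>4b$, the three windows used to test $y$ lie in one region. By (6), all three slopes equal $\nabla f(y)+O(b)+o(u)$, so $\delta(y)<u$. Thus
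$$\text{every detected pixel is within }4b\text{ of }D.\tag{7}$$

To describe the pixels near $D$, write $K(v)=K_0(|v|)$ and $\mu=\int v_1^2K(v)\,dv$. For $r,t\ge0$, define
$$L(r)=\int_r^\infty sK_0(s)\,ds,\qquad k(t)=\frac1\mu\int_{\mathbb R^2}L\big(\sqrt{|w|^2+t^2}\big)\,dw=\frac{2\pi}\mu\int_t^\infty rL(r)\,dr.$$
The function $k$ is Lipschitz, nonincreasing, positive near $0$, and zero for $t\ge1$. Since $L$ is nonincreasing, $k(t)\le\pi L(t)/\mu$, so $-k'(t)\ge2tk(t)$. Therefore
$$e^{t^2}k(t)\text{ is nonincreasing.}\tag{8}$$

**Lemma 3.** Let $y$ be a pixel within $4b$ of $D$, and let $\nu$ be a unit vector. Suppose that in $B(y,20b)\subset\Omega$ the set $D$ is an $\eta$-Lipschitz graph over $\nu^\perp$, where $\eta\ge b$. Suppose that $f=f_+$ above the graph, $f=f_-$ below it, and $f_+-f_-=\Delta+O(\eta)$ with $\Delta\asymp1$. Let $tb$ be the signed height of $y$ above the graph.

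(i) If $\eta$ and $|t|$ are below a small positive constant, then $y$ is detected.

(ii) Assume (C4) and $\eta=O(b)$. If $y$ is detected, then $\widehat\beta^*(y)=\nu+O(h)$.

(iii) Assume (C4) and $\eta=O(h)$, and define $\tau\in[\kappa,1)$ by $\Delta k(\tau)=ub$. For a large constant $M$, the pixel $y$ is detected and has $\widehat\beta^*(y)=\nu+O(h)$ if $|t|\le\tau-Mh$. It is not detected if $|t|\ge\tau+Mh$.

*Proof.* Let $z\in\{y,y_+,y_-\}$ have height $t_zb$. Rescale its window to the unit ball, with $\nu$ as third axis. The graph becomes $v_3=\varphi(w)$, where $|\varphi(w)+t_z|\le\eta$ for $|w|\le1$. Since $vK(v)$ is minus the gradient of $L(|v|)$, the divergence theorem gives
$$\int_{v_3>\varphi}vK(v)\,dv=\int L\big(\sqrt{|w|^2+\varphi(w)^2}\big)\,(-\nabla\varphi(w),1)\,dw.$$

Off $D$, the function $f$ equals $f_-(z)+(f_+-f_-)(z)I(v_3>\varphi)+O(b)$ in this window. The constant term cancels in (6). The normalized sums in (6) differ from their integrals by $O(1/(nb))=O(b)$, which also covers any pixels on $D$. Consequently
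$$\widehat\beta(z)=\lambda_z(\nu+O(\eta))+O(1),\qquad k(|t_z|+\eta)\le\frac{b\lambda_z}\Delta\le k((|t_z|-\eta)_+).\tag{9}$$
The neighbors have heights
$$t_{y_\pm}=t\pm2\widehat\beta^*(y)\cdot\nu+O(\eta).\tag{10}$$
In particular, one neighbor $y'$ has $|t_{y'}|\ge|t|-O(\eta)$.

(i) Here $\lambda_y\ge\kappa/b$, and $\widehat\beta^*(y)$ is close to $\nu$. By (10), $|t_{y_\pm}|\ge3/2$, so $\lambda_{y_\pm}=0$. Thus $\delta(y)\ge\kappa/b>u$.

(ii) Now (9) reads $\widehat\beta(z)=(\Delta/b)k(|t_z|)\nu+O(1)$. Comparing $y$ with $y'$ gives $u<\delta(y)\le(\Delta/b)k(|t|)+O(1)$. Hence $\widehat\beta^*(y)=\nu+O(1/u)=\nu+O(h)$.

(iii) By (C4), the term $O(1)$ in (9) is $O(hu)$. If $|t|\le\tau-Mh$, then (8) gives $\lambda_y\ge u(1+\kappa Mh)$, so $\widehat\beta^*(y)=\nu+O(h)$. By (10), $|t_{y_\pm}|\ge1+\eta$, so $\lambda_{y_\pm}=0$. Thus $\delta(y)\ge u(1+\kappa Mh-Ch)>u$.

If $|t|\ge\tau+Mh$, then (8) gives $\lambda_y,\lambda_{y'}\le u(1-\kappa Mh)$. The difference of two vectors at an angle of at most $\pi/3$ is no longer than the longer one. Thus $\delta(y)\le u(1-\kappa Mh+Ch)<u$. ∎

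**Lemma 4.** Uniformly for $p\in D\setminus S_\epsilon$ and $Cb\le\rho\le\kappa$, the number of detected pixels in $B(p,\rho)$ has exact order $n^3b\rho^2$.

*Proof.* By compactness, finitely many charts suffice, and the jump is bounded below on them. In each chart, $D$ is a bi-Lipschitz image of part of a plane. Hence (7) gives the upper bound.

For the lower bound, move from $p$ along $D$ by a small multiple of $\rho$, going directly away from the ridge or vertex of the chart if there is one. Around the new point, $D$ contains a patch of radius $\kappa\rho$ that is flat enough for Lemma 3(i). All pixels within $\kappa b$ of the middle half of this patch are detected. Since $nb\to\infty$, there are at least $\kappa n^3b\rho^2$ of them. ∎

Theorem 3.1 follows from (7) and Lemma 4 with $\rho=Cb$. ∎

### A.3 Proof of Theorem 3.2(a)

Let $x\in\Omega_h\setminus S_\epsilon$, and suppose a conventional window of radius $R$ is used. By construction, it contains fewer than $(nR)^2/4$ detected pixels.

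If $B(x,R-h^2)$ contained a point $p\in D$, Lemma 4 applied to $B(p,h^2)$ would supply $\kappa n^3bh^4$ detected pixels in the window. This is impossible, because $nbh^2\ge\kappa h^2/b\to\infty$. By Lemma 2(i),
$$\widehat f(x)=f(x)+O(h^2)\quad\text{whenever }x\in\Omega_h\setminus S_\epsilon\text{ uses a conventional window.}\tag{11}$$
In every other case of part (a), the window misses $D$, and Lemma 2(i) applies directly. ∎

### A.4 Proof of Theorem 3.2(b)

A solid cone with vertex $v$, axis direction $a$ and half-angle $\theta$ is the set $\{g\le0\}$, where
$$g(z)=r(z)\cos\theta-a\cdot(z-v)\sin\theta\tag{12}$$
and $r(z)$ is the distance to the axis. The function $g$ is convex and 1-Lipschitz. In particular, $|g|$ is at most the distance to the surface. The next lemma says that a cone which nearly contains a flat disc in its surface is locally almost a half-space.

**Lemma 5.** Suppose $|g|\le e$ on a planar disc with center $q$ and radius $\rho$, and let $R\ge\rho$. For one of the unit normals $\nu$ of the disc,
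$$g(z)=\nu\cdot(z-q)+O(eR^2/\rho^2)\quad\text{on }B(q,R),$$
with an absolute implied constant.

*Proof.* Choose a unit vector $w$ parallel to the disc and orthogonal to $a$. Then
$$r(q+\rho w)^2+r(q-\rho w)^2=2r(q)^2+2\rho^2.$$
So one of $r(q\pm\rho w)$ exceeds $r(q)$ by at least $\rho^2/(2r(q)+\rho)$. By (12), $\cos\theta/(2r(q)+\rho)\le2e/\rho^2$.

Let $\ell$ be a supporting affine function of $g$ at $q$ with unit gradient. Linearizing the Euclidean norm in $r$ gives, on $B(q,R)$,
$$0\le g-\ell\le\cos\theta\,\min\Big\{2R,\frac{R^2}{2r(q)}\Big\}\le\frac{6R^2\cos\theta}{2r(q)+\rho}\le\frac{12eR^2}{\rho^2}.$$
Taking $R=\rho$ shows that $|\ell|\le13e$ on the disc. Hence $\nabla\ell=\nu+O(e/\rho)$ for one of the two normals. Since $|\ell(q)|\le e$, the lemma follows. ∎

Now let $x$ be as in part (b). By (11), we may assume the one-sided window is used. Let $p$ be a nearest point of $D$, and put $d=|x-p|$. Let $H$ be the tangent plane at $p$, and $s(z)$ the signed distance to $H$, with $s(x)=d$.

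Fix a large constant $A$. If $d>h-Ah^2$, Lemma 2(i) finishes the proof. Otherwise the disc $H\cap O(x)$ has radius $\rho$ satisfying $\rho^2=h^2-d^2\ge Ah^3$. The constants below do not depend on $A$.

By (C2) and (7), both $D$ and the detected pixels satisfy $|s|\le Ch^2$ in $B(p,3h)$. By Lemma 3(ii), all directions $\widehat\beta^*(y)$ of detected pixels there are within $O(h)$ of the same unit normal of $H$. We claim that
$$\text{outside the slab }|s|\le\omega:=Ch^4/\rho^2,\text{ the selected surface divides }O(x)\text{ as }H\text{ does.}\tag{13}$$

*The plane.* It passes within $O(h^2)$ of $H$ at $\bar y$, and its normal is in error by $O(h)$. It therefore satisfies (13) and has $RSS=O(mh^4)$. By (2), the selected surface also has $RSS=O(mh^4)$.

*The wedge.* However the pixels are grouped, the same reasoning applies to each of its two planes. Its opening angle is thus $O(h)$ or $\pi-O(h)$. In the first case it is discarded, and in the second it satisfies (13).

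*The cone.* Suppose it is selected. For $|s(z)|\le Ch^2$ we have $|z-x|^2=|z-p|^2+d^2+O(h^3)$. For large $A$, the detected pixels of $O(x)$ therefore lie in $B(p,2\rho)$ and include all those of $B(p,\rho/2)$.

By Lemma 4, every ball of radius $\rho/100$ centered in $H\cap B(p,\rho/3)$ contains at least $\kappa m$ of these pixels. Since $RSS=O(mh^4)$, one of them has $|g|=O(h^2)$. Projecting it to $H$, we find in every such ball a point of $H$ with $|g|\le e:=Ch^2$.

Let $q$ be one of these points within $\rho/100$ of $p$. Their convex hull contains the disc $H\cap B(q,\rho/4)$. On that disc, convexity gives first $g\le e$, and then
$$g(z)\ge2g(q)-g(2q-z)\ge-3e.$$
Lemma 5, with $R=3h$, proves (13).

To conclude, suppose first that $d>\omega$. By (13), the pixels of $O_1(x)$ outside the region of $x$, or on $D$, satisfy $-\omega\le s\le Ch^2$. The sections of $O(x)$ with $s\le0$ have radius at most $\rho$. The number of these pixels is therefore
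$$O\big(n^3(\rho^2\omega+h^4)\big)=O(n^3h^4),$$
and Lemma 2(ii) gives $\widehat f(x)=f(x)+O(h)$.

The inequality $d>\omega$ holds when $d\ge h/2$, because $\omega\le Ch/A$. When $d<h/2$, we have $\rho\asymp h$ and $\omega=O(h^2)$. So it can fail only if both $d$ and $\omega$ are $O(h^2)$. In that case (13) puts all but $O(n^3h^4)$ pixels of $O_1(x)$ on one side of $D$, and Lemma 2(ii) gives (3). ∎

### A.5 Proof of Theorem 3.2(c)

Take $x$ as the origin. Let $\Phi$ be its chart and $T$ its template, with half-angle $\theta\in(\theta_0,\pi/2)$ and boundary $\Sigma$. Let $\nu(w)$ be the unit normal of $\Sigma$ pointing to the side of $f_+$. The argument for (11) shows that the one-sided window is used. In $O(x)$, both $D$ and the detected pixels are within $O(h^2)$ of $\Sigma$.

**Step 1: the detected pixels are evenly spread.** Use coordinates $y=\Phi(w+sb\,\nu(w))$, where $|s|\le5$ and $w\in\Sigma\cap B(0,2h)$ is at least $h^2$ from the ridge or vertex. By (7) and Lemma 4, these coordinates omit only a fraction $O(h)$ of the detected pixels of $O(x)$.

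Since $\Phi'=I+O(h)$ and $b/h^2=o(h)$, the volume element is $b(1+O(h))\,dw\,ds$, with $dw$ denoting area. For the same reasons, Lemma 3(iii) applies with $\nu=\nu(w)$, $\eta=O(h)$, $\Delta=(f_+-f_-)(x)$ and $t=s+O(h)$. Also $|y|=|w|+O(h^2)$.

Replace each detected pixel of $O(x)$ by its cell of side $1/n$. This changes $s$ and $w/h$ by $O(b)$. In the coordinates $(w,s)$, the union of the cells therefore differs from
$$(\Sigma\cap B(0,h))\times[-\tau,\tau]$$
by a set of relative volume $O(h)$.

Consequently, a uniformly chosen detected pixel $y$ of $O(x)$ can be coupled with a uniform point $V$ of $\Sigma\cap B(0,1)$ so that, outside a set of mass $O(h)$,
$$y/h=V+O(h),\qquad\widehat\beta^*(y)=\nu(V)+O(h).\tag{14}$$
Thus the averages in Section 2.2 equal their counterparts for $V$ up to $O(h)$, with positions measured in units of $h$. The same holds for the groups formed below. Indeed, their splitting planes converge at rate $O(h)$ to planes from which the distance of $V$ has a bounded density.

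**Step 2: the candidate of the correct type is accurate.** Suppose $T$ is a wedge, with face normals $\nu_1$ and $\nu_2$. By (14),
$$G=\tfrac12(\nu_1\nu_1^T+\nu_2\nu_2^T)+O(h),\qquad\bar\beta=\tfrac12(\nu_1+\nu_2)+O(h).$$
The limiting matrix has a simple zero eigenvalue, with eigenvector along the ridge. The vector $\nu_1+\nu_2$ is nonzero, orthogonal to the ridge, and parallel to the bisecting plane. The point $EV$ lies on that plane, in the interior of $T$.

The splitting plane is therefore the bisecting plane up to $O(h)$, and the two groups are the two faces up to mass $O(h)$. Hence the fitted wedge agrees with $T$ in $O(x)$ outside an $O(h^2)$-neighborhood of $\Sigma$, and has $RSS=O(mh^4)$.

Suppose instead that $T$ is a cone with axis direction $a$. The covariance of $\nu(V)$ is $\tfrac12\cos^2\theta\,(I-aa^T)$, and its angle with $a$ is a constant, either $\pi/2-\theta$ or $\pi/2+\theta$. With a suitable sign, $\widehat a=a+O(h)$ and $\widehat\theta=\theta+O(h)$.

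Since $E|V|=2/3$, the plane $\widetilde P$ has equation $\widehat a\cdot y=\tfrac23h\cos\theta+O(h^2)$. Detected pixels in $B(x,\widetilde h)$ satisfy $\widehat a\cdot y=(\cos\theta+o(1))|y|+O(b)$. Those on the vertex side of $\widetilde P$ thus lie in $O(x)$. By (14) and rotational symmetry, their centroid is within $O(h^2)$ of the true axis, and it is within $O(h)$ of $\widetilde P$.

By Lemma 4, a fixed fraction of the other group has $|y|\ge\widetilde h/4$. Its centroid is therefore at least $\kappa\widetilde h$ from $\widetilde P$. Since $h=o(\widetilde h)$, the first centroid is chosen.

Some cone with the fitted axis and half-angle is now within $O(h^2)$ of $\Sigma$ in $O(x)$. So the least squares cone has $RSS=O(mh^4)$. Suppose it opens in the direction $\iota\widehat a$, with $\iota=\pm1$, and has vertex $v$. At the detected pixels, its function (12) equals
$$(1-\iota)(a\cdot y)\sin\theta+\iota(\widehat a\cdot v)\sin\widehat\theta+O(h^2).$$
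This has root mean square $O(h^2)$, whereas $a\cdot y$ has standard deviation of order $h$. Hence $\iota=1$ and $\widehat a\cdot v=O(h^2)$. The fitted cone, too, agrees with $T$ in $O(x)$ outside an $O(h^2)$-neighborhood of $\Sigma$.

In both cases the candidate is retained, because $\theta>\theta_0$.

**Step 3: that candidate is selected.** By (2), the selected surface has $RSS=O(mh^4)$. By (14), every point of $\Sigma\cap B(0,h)$ is then within $o(h)$ of it.

If $T$ is a cone, this excludes planes and wedges. Otherwise, rescaling and passing to a subsequence would put $\Sigma\cap B(0,1)$ inside the union of two planes.

If $T$ is a wedge, a plane is excluded in the same way. For a selected cone, we would have $g=o(h)$ on both faces in $B(0,h)$. Lemma 5, applied to a disc of radius $\kappa h$ in one face, would make $|g|$ equal to the distance from that face's plane, up to $o(h)$. This distance has order $h$ on part of the other face, a contradiction.

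The selected surface is therefore the one studied in Step 2. All but $O(n^3h^4)$ pixels of $O_1(x)$ lie on one side of $D$, and Lemma 2(ii) gives (3). ∎
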